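# Polynomial-Time Option Transfer and Discovery in Lifelong Reinforcement Learning with Shared Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

A small set of options can make related reinforcement learning tasks much cheaper to learn. The lifelong guarantee of Brunskill & Li (2014) obtains such a set by searching over subsets of supplied candidates, and they left open efficient discovery with guarantees. We give polynomial-time algorithms that need no candidates.

Our tasks are episodic, share unknown transitions, and last polynomially many episodes. Their rewards are arbitrary, subject to a known lower bound on nonzero action gaps. Suppose that at most $K$ unknown options, with $K$ known, reproduce every task's optimal policy when ties are broken by a fixed rule. Our agent then has $\tilde O(TK/\epsilon^2)$ non-$\epsilon$-optimal episodes over $T$ tasks, plus an overhead that is polynomial in the problem parameters and in $\log T$. The leading term is minimax optimal up to logarithms, even for an agent that is given the options.

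We also construct explicit options. From a stream of policies with horizon $H$ and common dynamics, an incremental algorithm builds $\tilde O(CH/\epsilon)$ options that reproduce every policy with error $\epsilon$. Here $C$ counts the options and their terminal states in the best set that has error $\epsilon/20$.

## 1. Introduction

An agent that spends its life in one environment should get faster at solving problems there. Options (Sutton et al., 1999) suggest how this can happen. If good behavior is assembled from a few reusable pieces, a new task only requires choosing among them, and the cost of that choice need not depend on the size of the environment. The difficulty is that nobody tells the agent what the pieces are.

Brunskill & Li (2014) gave this picture a sample-complexity foundation. Their lifelong theorem sets computation aside: it assumes a list of candidate options and a routine that finds a small adequate subset. Their practical algorithm is a heuristic, and they asked for approximation algorithms with strong bounds. We study the underlying question: *can a computationally efficient agent learn as fast as one that is given the best options?*

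We answer it affirmatively for episodic tasks that share their transitions and differ in their rewards. Their experiments also vary only the rewards. We assume a known lower bound on nonzero action gaps and polynomially long tasks. We compete with option sets that reproduce the tasks' optimal policies under a fixed tie-breaking rule. When optimal actions are unique, this includes every option set that attains the optimal values.

We make three contributions.

1. We show that any $k$-dimensional linear family of occupancy measures can be optimized from $\tilde O(k/\epsilon^2)$ episodes, given an accurate transition model (Theorem 1). A standard linear-bandit analysis gives $k^2/\epsilon^2$.
2. We use this to build a polynomial-time lifelong agent that, knowing only a bound $K$ on the number of options, attains the optimal per-task rate $\tilde O(K/\epsilon^2)$ (Theorem 2). It never identifies the options. It stores $\tilde O(K)$ past solutions and combines them with signed weights. No assumption is made on task distribution or diversity.
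3. We give an incremental discovery algorithm whose output size is provably comparable to that of the best option set (Theorem 3). It gives a lifelong guarantee, at a higher per-task cost, for options that err with probability $O(\epsilon)$ (Theorem 4). A variant with a quadratic size bound allows the transitions to differ across tasks, if each option agrees exactly with the policies of the tasks that use it (Theorem 5).

## 2. Background and Setting

We consider MDPs with $A$ actions and $S$ states. The states are divided into $H$ layers, so the time step is part of the state. Each episode starts at a fixed state $s_1$ and advances one layer per step according to a transition kernel $P$. In task $t$, the pair $(s,a)$ yields an independent reward in $[0,1]$ with mean $r_t(s,a)$.

A policy $\sigma$ may randomize and may depend on the earlier states and actions of the episode. Mixtures of policies are therefore policies. The *occupancy measure* and value of $\sigma$ are
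$$d^\sigma(s,a)=\tfrac1H\Pr{}^\sigma[(s,a)\text{ is visited}],\qquad V_t^\sigma=\langle d^\sigma,r_t\rangle\in[0,1].$$
Occupancy measures are probability vectors. They form a polytope defined by flow constraints, and each point $d$ of it is realized by the Markov policy $\pi(a|s)\propto d(s,a)$ (Puterman, 1994).

The optimal values $V_t^*(s)$ and $Q_t^*(s,a)$ are also divided by $H$, and $V_t^*=V_t^*(s_1)$. We write $\pi_t$ for the optimal policy that takes the lowest-numbered optimal action in each state. Throughout, $\epsilon\in(0,1/8]$ and $\delta\in(0,1/2)$.

**Definition 1.** *The agent selects a policy before every episode. Its* sample complexity *is the number of episodes, summed over tasks $t$, in which that policy has value below $V_t^*-\epsilon$.*

An option $o=\langle z_o,\pi_o,\mathcal T_o\rangle$ starts at $z_o$ and follows a Markov policy $\pi_o$. It stops on entering $\mathcal T_o$, a set of states in later layers, or at the end of the episode. As in Brunskill & Li's discovery algorithm, an option with several initiation states counts once for each. In particular, it counts once for each time step at which it is available.

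In an option set $\mathcal O$, the state $s_1$ and every terminal state must initiate some option. A *controller* selects an option at the start and at each termination, possibly using the history and its own randomness. We write
$$N_o=1+|\mathcal T_o|,\qquad C(\mathcal O)=\sum_{o\in\mathcal O}N_o ,$$
so that $|\mathcal O|\le C(\mathcal O)\le|\mathcal O|^2$. The quantity $C$ is the unweighted analogue of the next-state count in their sample-complexity bound.

**Definition 2.** *$\mathcal O$* reproduces *a deterministic Markov policy $\pi$ with* error $e$ *if some controller, with probability at least $1-e$, takes the action $\pi(s)$ at every state $s$ it visits.*

By coupling, the two trajectory laws are then within $e$ in total variation. So the values differ by at most $e$, and the occupancy measures by at most $2e$ in $\ell_1$.

Conversely, suppose optimal actions are unique and every other action loses at least $\Delta$. The loss of a policy is the expected sum of the gaps $V_t^*(s)-Q_t^*(s,a)$ along its trajectory. Hence an $x$-optimal controller reproduces $\pi_t$ with error $x/\Delta$.

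Proofs not given in the main text are in Sections 8–10.

## 3. Sample-Efficient Learning in a Subspace

We first consider one task with unknown mean reward $r$. The agent holds a model $\hat P$ that is *$\eta$-accurate*: for every policy, the trajectory laws under $P$ and $\hat P$ are within $\eta$ in total variation.

Let $X$ be the set of state–action pairs reachable in $\hat P$, and let $\mathcal D\subset\mathbb R^X$ be the occupancy polytope of $\hat P$. Absolute values, squares and inequalities of vectors are taken coordinatewise.

### 3.1. A Generic Theorem

The agent's prior knowledge is a subspace $U\subseteq\mathbb R^X$ of dimension $k\ge1$. We allow good policies to lie slightly outside it.

**Definition 3.** *$U$ $\alpha$-*captures *$x\in\mathcal D$ if there are $v\in U$, $d'\in\mathcal D$ and $\lambda>0$ with*
$$|x-v|\le\lambda d',\qquad \|x-v\|_1\le\min\{\alpha,1/\lambda\}.$$

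Every point of $U\cap\mathcal D$ is captured.

Take a matrix whose columns form a basis of $U$, and let $u_i\in\mathbb R^k$, $i\in X$, be its rows. For a strictly positive $\mu\in\mathcal D$, define
$$G(\mu)=\sum_i\frac{u_iu_i^\top}{\mu_i},\qquad \Gamma(i,j)=\frac{u_i^\top G(\mu)^{-1}u_j}{\mu_i\mu_j},\qquad \kappa_i=\Gamma(i,i).$$
When we explore with $\mu$, the number $\kappa_i$ will bound the variance of our estimate at pair $i$. One exploration policy makes this variance small on average along every policy.

**Lemma 1.** *A positive $\mu\in\mathcal D$ with $\langle d,\kappa\rangle\le4k$ for all $d\in\mathcal D$ can be computed in polynomial time.*

Set $n_0=\lceil40k/\alpha^2\rceil$, $g=\lceil8\ln(SA/\delta)\rceil$ and $b_i=\sqrt{10\kappa_i/n_0}$. The procedure SPAN-LEARN$(U,\alpha,\delta)$ has three steps.

1. Run the policy of $\mu$ for $g$ groups of $n_0$ episodes. From each episode, keep the pair $J$ and reward $R$ at a uniformly random step.
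2. For each $i\in X$, let $\hat r_i$ be the median of the $g$ group averages of $\Gamma(i,J)R$. A sample with $J\notin X$ counts as zero.
3. By linear programming, maximize
$$\mathrm{LCB}(d,v)=\langle v,\hat r\rangle-\langle|v|,b\rangle-\|d-v\|_1$$
over $d\in\mathcal D$ and $v\in U$ with $\|v\|_1\le2$. Return the maximizing $d$, denoted $\hat d$.

**Theorem 1.** *Let $\alpha\in(0,1)$ and $\eta\le1/(10n_0)$. SPAN-LEARN runs in polynomial time and uses $O(k\alpha^{-2}\ln(SA/\delta))$ episodes. With probability at least $1-\delta$:*

*(a) $|\langle v,\hat r-r\rangle|\le\langle|v|,b\rangle$ for all $v\in U$, and $\langle d,b\rangle\le\alpha$ for all $d\in\mathcal D$;*

*(b) $\langle\hat d,r\rangle\ge\langle x,r\rangle-6\alpha$ for every $x$ that $U$ $\alpha$-captures.*

A $k$-dimensional subspace can contain exponentially many very different policies. A union bound over them would cost a second factor of $k$. We avoid it by estimating a projection of $r$ coordinate by coordinate, which needs a union bound only over $X$.

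### 3.2. Applications to MDPs with Options

Let $\phi_o(s,a)$ be $1/H$ times the probability that a run of option $o$ visits $(s,a)$.

**Lemma 2.** *The occupancy measure of every controller for $\mathcal O$ lies in $\operatorname{span}\{\phi_o:o\in\mathcal O\}$.*

*Proof.* Every step belongs to exactly one run of an option. Once an option starts, its run is independent of the past. Hence $d^\sigma=\sum_o\Pr^\sigma[o\text{ is started}]\,\phi_o$. ∎

The same proof covers options that terminate randomly, remember their own run, or call other options.

Given the options and an accurate model, Theorem 1 therefore learns the best controller's value from $\tilde O(|\mathcal O|/\epsilon^2)$ episodes. The standard bandit argument (Auer et al., 2002) shows that this rate cannot be improved in general.

**Proposition 1.** *Let $K\ge8$ and $n=\lfloor K/(128\epsilon^2)\rfloor$. There is a distribution over tasks with shared dynamics and unique optimal actions, all reproduced exactly by the same $K$ options, with the following property. On $T$ independent tasks of at least $n$ episodes each, every agent has sample complexity at least $Tn/4$ with probability at least $1/3$. This holds even if it knows the options and the dynamics.*

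## 4. Lifelong RL with Implicit Option Transfer

### 4.1. Setup

By Lemma 2, an agent can benefit from options by learning only their span. Consider two consecutive rooms, each crossed in a fixed time by route $a$ or route $b$. The four resulting policies satisfy
$$d^{ba}=d^{aa}+d^{bb}-d^{ab}.$$
An agent that has seen three of them can represent the fourth without locating the doorway. The negative weight is essential.

We consider an arbitrary sequence of $T$ tasks under three assumptions.

- **(A1)** All tasks have the same unknown $P$.
- **(A2)** For a known $\Delta\in(0,1]$, every nonzero gap $V_t^*(s)-Q_t^*(s,a)$ is at least $\Delta$.
- **(A3)** Every task lasts at least $B$ episodes. Here $B$ is a fixed, sufficiently large polynomial in $S,A,H,1/\epsilon,1/\Delta$ and $\ln(T/\delta)$.

### 4.2. Lifelong Sample Complexity

Two routine tools are needed. The first learns the model once, and the second solves a task from scratch.

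**Lemma 3.** *With probability at least $1-\delta$, an $\eta$-accurate model can be learned with time and episodes polynomial in $S,A,H,1/\eta$ and $\ln(1/\delta)$.*

**Lemma 4.** *For $\zeta\in(0,1)$, put $\xi=\Delta\zeta/(20S)$ and $\eta=1/(10\lceil40SA/\xi^2\rceil)$. Under (A2), given an $\eta$-accurate model, a polynomial-time procedure SOLVE uses $O(SA\xi^{-2}\ln(SA/\delta))$ episodes of task $t$ and returns a deterministic Markov policy $\tilde\pi_t$. With probability at least $1-\delta$, the trajectory laws of $\tilde\pi_t$ and $\pi_t$ under $P$ are within $\zeta$ in total variation.*

Given $K$, set $\alpha=\epsilon/10$, and let $m$ be the least integer with $2^m>(1+4m^2/\alpha)^K$. Thus $m=O(K\ln(K/\epsilon))$. Put
$$\rho=\min\{\alpha,1/m\},\qquad \zeta=\frac{\rho}{12m},$$
and take $\eta$ from Lemma 4. All subroutines use confidence parameter $\delta'=\delta/(5T)$.

The agent keeps a memory of occupancy measures. A vector is *covered* if it is within $\ell_1$ distance $\rho$ of a combination of stored vectors with coefficients in $[-1,1]$. This can be tested by a linear program.

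> **Algorithm 1: Lifelong learning in the span of past solutions**
>
> Learn $\hat P$ at the start of the first task. Begin with an empty memory. In each task $t$:
>
> 1. Let $U$ be the span of the memory. Run SPAN-LEARN$(U,\alpha,\delta')$, and let $\hat\pi$ be the policy of its output. If the memory is empty, take any $\hat\pi$.
> 2. In each following episode, run $\hat\pi$ with probability $1-\alpha$. Otherwise give the episode to SOLVE.
> 3. Once SOLVE returns $\tilde\pi_t$, use it for the rest of the task. Let $x_t$ be its occupancy measure in $\hat P$, and store $x_t$ if it is not covered.

Stored vectors contain estimation error, and small errors can change a span greatly. The next lemma shows that the memory nevertheless stays small.

**Lemma 5.** *Suppose each $x_t$ is within $\ell_1$ distance $\rho/(2m)$ of a probability vector in one fixed subspace of dimension at most $K$. Then fewer than $m$ vectors are ever stored, and the span of the memory $\alpha$-captures every covered $x_t$.*

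We can now state the main result.

**Theorem 2 (Optimal lifelong rate in polynomial time).** *Assume (A1)–(A3), and let $K\le SA$ be known. Suppose some set of at most $K$ options reproduces every $\pi_t$ with error at most $\rho/(12m)$. Algorithm 1 takes polynomial time per episode. With probability at least $1-\delta$, its sample complexity is at most*
$$O\!\left(\frac{TK}{\epsilon^2}\,\ln\frac K\epsilon\,\ln\frac{SAT}{\delta}\right)+B.$$

The permitted error is $\tilde\Omega(\min\{\epsilon/K,1/K^2\})$, so exact reproduction always qualifies. The leading term matches Proposition 1 up to logarithms. It involves neither $H$ nor $\Delta$, and it depends on $S$ and $A$ only logarithmically. We have not tried to optimize $B$.

The slow exploration in Step 2 is how the agent notices an unfamiliar task in an arbitrary sequence. For i.i.d. tasks it can be switched off after a first phase, and later tasks need not be long.

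**Corollary 1.** *Let tasks be drawn i.i.d. from any distribution whose support satisfies (A1), (A2) and the option hypothesis of Theorem 2. Run Algorithm 1, with $T=T_1+1$, on $T_1$ tasks that satisfy (A3). On a fresh task, Step 1 alone uses $\tilde O(K/\epsilon^2)$ episodes in total, and returns an $\epsilon$-optimal policy with probability at least $1-m/T_1-\delta$.*

## 5. Option Discovery

Theorem 2 produces no options, and it needs the hidden ones to be nearly exact. We now address both points.

The input to discovery is a transition kernel and a stream of deterministic Markov policies. The output should be a small option set that reproduces them all.

It is natural to cut policies at frequently visited states (Stolle & Precup, 2002). The difficulty is deciding how many cuts to make. An option that is rarely used, or that has many exits, calls for many cuts, but cutting that finely every time is wasteful. We therefore draw the amount of cutting from a heavy-tailed distribution.

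> **Algorithm 2: Option discovery by random cutting**
>
> Start with $\hat{\mathcal O}=\emptyset$ and $j=0$. For each arriving policy $\pi$, repeat this *update* until $\hat{\mathcal O}$ reproduces $\pi$ with error $\epsilon$:
>
> 1. Increase $j$ by one. Draw $\ell\in\{1,\dots,j\}$ with $\Pr[\ell\ge i]=1/i$.
> 2. Simulate $\ell$ trajectories of $\pi$, and let $W$ be the set of states they visit.
> 3. For each $w\in W$, add the option that follows $\pi$ from $w$ until it next enters $W$.

The stopping test is a backward dynamic program. The best probability of agreeing with $\pi$ from a state is the maximum, over options available there, of the probability of agreeing during that option and from its stopping state onward.

**Theorem 3 (Competitive discovery).** *Fix any option set $\mathcal O$, and let $C=C(\mathcal O)$. Suppose that $\mathcal O$ reproduces every arriving policy with error $\epsilon/20$. The policies may be chosen adaptively. With probability at least $1-\delta$, over the whole stream, Algorithm 2 makes $O\big(\frac C\epsilon\ln\frac C{\epsilon\delta}\big)$ updates and*
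$$|\hat{\mathcal O}|=O\!\left(\frac{CH}{\epsilon}\ln^2\frac C{\epsilon\delta}\right).$$
*Each update takes polynomial time, and $\hat{\mathcal O}$ reproduces every processed policy with error $\epsilon$.*

The algorithm is not told $C$. The bounds depend on neither the number of states nor the number of tasks. If the best options have boundedly many terminal states, the output is within a factor $\tilde O(H/\epsilon)$ of their number.

Algorithm 2 can serve as the memory in Algorithm 1. We run it in $\hat P$, with tolerance $\alpha$, on the policies $\tilde\pi_t$. We let $U$ be the span of the vectors $\phi_o$, $o\in\hat{\mathcal O}$, computed in $\hat P$, and we use $\zeta=\alpha/80$.

**Theorem 4 (Lifelong learning with inexact options).** *Assume (A1)–(A3), and suppose that $\mathcal O$ reproduces every $\pi_t$ with error $\epsilon/400$. The agent just described needs no information about $\mathcal O$. With probability at least $1-\delta$, it takes polynomial time per episode and has sample complexity at most*
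$$\tilde O\!\left(\frac{T\,C(\mathcal O)\,H}{\epsilon^3}\right)+B.$$

Finally, let each input policy $\pi_t$ come with its own kernel $P_t$. An option may now visit different states in different tasks. We adopt Brunskill & Li's convention that an option serves a task only if it is correct at all of its states.

Each option has a deterministic policy $\pi_o$ on a domain $D_o$. We say that $\mathcal O$ *serves* $(P_t,\pi_t)$ if some controller uses only options that satisfy $\pi_o=\pi_t$ throughout $D_o$ and that, under $P_t$, act only within $D_o$.

The algorithm keeps a set of states $Z$ and a set of policies $\Pi$, both initially empty. For each $z\in Z$ and $\pi\in\Pi$, it has the option that follows $\pi$ from $z$ until it next enters $Z$. While these options fail to reproduce $\pi_t$ with error $\epsilon$ under $P_t$, it adds $\pi_t$ to $\Pi$ and adds to $Z$ the states of one simulated trajectory of $\pi_t$.

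**Theorem 5 (Differing dynamics).** *Suppose a fixed set of $K$ options serves every input. With probability at least $1-\delta$, this algorithm makes at most $F=\lceil(2K+8\ln(1/\delta))/\epsilon\rceil$ updates and holds at most $HF^2$ options. They reproduce each processed $\pi_t$ with error $\epsilon$ under $P_t$.*

## 6. Related Work

The closest work is Brunskill & Li (2014). They treat discounted problems without resets, allow the transitions to vary, and compete with options that are near-optimal in value. Our model is more restrictive in these respects. Within it, we remove their candidate list, their subset search, and their i.i.d. and minimum-probability assumptions, and we obtain the optimal leading rate.

Later analyses of hierarchical RL mostly take the options or the decomposition as given (Fruit & Lazaric, 2017; Drappo et al., 2023; Jonsson et al., 2026). Chua et al. (2021) recover a hierarchy from tasks that satisfy coverage conditions. Azizi et al. (2022) efficiently learn a small set of optimal arms across bandit tasks, which is the case $H=1$. Ge et al. (2025) learn committees of whole policies, with approximation guarantees for low-dimensional task parameters. A committee can need exponentially many members where $K$ composable options suffice.

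Jinnai et al. (2019) give approximation algorithms for options that reduce planning time. Compressing solved tasks into skills goes back to Thrun & Schwartz (1995) and Pickett & Barto (2002); see also Jiang et al. (2022). We know of no earlier competitive guarantee for this objective in stochastic MDPs.

Several of our ingredients are borrowed.

- Linear combinations of the occupancy measures of given policies were studied by Banijamali et al. (2018).
- Storing a solution only when it leaves the current span is the lifelong scheme of Balcan et al. (2015) for linear predictors.
- Lemma 1 combines the determinant argument of Kiefer & Wolfowitz (1960) with the change of density behind $\ell_1$ Lewis weights (Cohen & Peng, 2015; Parulekar et al., 2021). The additional constraint here is that a policy must realize the sampling distribution.
- Robust estimation of one direction at a time appears in Camilleri et al. (2021).
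- Lemma 3 is the known-state argument of Kearns & Singh (2002).
- Algorithm 2 spends equal expected effort at every scale, in the spirit of Luby et al. (1993).

## 7. Future Work and Conclusions

Under shared dynamics, a gap condition and sufficiently long tasks, an efficient agent can match the minimax rate of an agent that is given options reproducing the optimal policies. It can also construct explicit options of provably comparable number.

Three limitations remain. First, we compete with options that reproduce specified policies. When many actions are tied or nearly tied, a set that merely attains good values can be much smaller. We thus answer Brunskill & Li's approximation question only for one target action per state, with a relaxed error and with size as the objective. Second, Theorems 3 and 4 scale with $C(\mathcal O)$, which can be quadratic in $|\mathcal O|$. Third, our lifelong bounds do not cover changing dynamics or interaction without resets.

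## References

Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. The nonstochastic multiarmed bandit problem. *SIAM J. Computing*, 2002.

Azizi, M., Duong, T., Abbasi-Yadkori, Y., György, A., Vernade, C., and Ghavamzadeh, M. Non-stationary bandits and meta-learning with a small set of optimal arms. arXiv:2202.13001, 2022.

Balcan, M.-F., Blum, A., and Vempala, S. Efficient representations for lifelong learning and autoencoding. *COLT*, 2015.

Banijamali, E., Abbasi-Yadkori, Y., Ghavamzadeh, M., and Vlassis, N. Optimizing over a restricted policy class in Markov decision processes. arXiv:1802.09646, 2018.

Brunskill, E. and Li, L. PAC-inspired option discovery in lifelong reinforcement learning. *ICML*, 2014.

Camilleri, R., Katz-Samuels, J., and Jamieson, K. High-dimensional experimental design and kernel bandits. *ICML*, 2021.

Chua, K., Lei, Q., and Lee, J. D. Provable hierarchy-based meta-reinforcement learning. arXiv:2110.09507, 2021.

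Cohen, M. B. and Peng, R. $\ell_p$ row sampling by Lewis weights. *STOC*, 2015.

Drappo, G., Metelli, A. M., and Restelli, M. An option-dependent analysis of regret minimization algorithms in finite-horizon semi-Markov decision processes. arXiv:2305.06936, 2023.

Fruit, R. and Lazaric, A. Exploration–exploitation in MDPs with options. *AISTATS*, 2017.

Ge, L., Lanier, M., Sarkar, A., Guresti, B., Zhang, C., and Vorobeychik, Y. Learning policy committees for effective personalization in MDPs with diverse tasks. *ICML*, 2025.

Jiang, Y., Liu, E. Z., Eysenbach, B., Kolter, J. Z., and Finn, C. Learning options via compression. *NeurIPS*, 2022.

Jinnai, Y., Abel, D., Hershkowitz, D. E., Littman, M., and Konidaris, G. Finding options that minimize planning time. *ICML*, 2019.

Jonsson, A., Kaufmann, E., Tedeschi, G., and Steccanella, L. Sample efficient hierarchical reinforcement learning via best policy identification. arXiv:2607.29294, 2026.

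Kearns, M. and Singh, S. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 2002.

Kiefer, J. and Wolfowitz, J. The equivalence of two extremum problems. *Canadian J. Mathematics*, 1960.

Luby, M., Sinclair, A., and Zuckerman, D. Optimal speedup of Las Vegas algorithms. *Information Processing Letters*, 1993.

Parulekar, A., Parulekar, A., and Price, E. L1 regression with Lewis weights subsampling. arXiv:2105.09433, 2021.

Pickett, M. and Barto, A. PolicyBlocks: An algorithm for creating useful macro-actions in reinforcement learning. *ICML*, 2002.

Puterman, M. *Markov Decision Processes*. Wiley, 1994.

Stolle, M. and Precup, D. Learning options in reinforcement learning. *SARA*, 2002.

Sutton, R., Precup, D., and Singh, S. Between MDPs and semi-MDPs: A framework for temporal abstraction in reinforcement learning. *Artificial Intelligence*, 1999.

Thrun, S. and Schwartz, A. Finding structure in reinforcement learning. *NIPS 7*, 1995.

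## 8. Further Details for Section 3

### 8.1. Proof of Lemma 1

For each $i\in X$, compute a point of $\mathcal D$ that maximizes coordinate $i$. Let $\nu$ be the average of these points. Then $\nu>0$, and $d\le|X|\nu$ for every $d\in\mathcal D$.

Start from $\mu=\nu$, and put $\tau=1/(4|X|)$. Maximize $\langle d,\kappa\rangle$ over $\mathcal D$, which is a planning problem. If the maximum is at most $4k$, stop. Otherwise, with $d$ the maximizer, set
$$\bar d=\frac{d+\nu}2,\qquad \mu'=\frac{\mu+\tau\bar d}{1+\tau},$$
and repeat from $\mu'$. All iterates lie in $\mathcal D$ and are at least $\nu/2$.

The ratios $q_i=\bar d_i/\mu_i$ are therefore at most $2|X|$. So $\tau q_i\le1/2$, which gives $1/(1+\tau q_i)\le1-\frac23\tau q_i$. Writing $G=G(\mu)$, we obtain
$$G(\mu')\preceq(1+\tau)(G-E),\qquad E=\frac{2\tau}3\sum_i q_i\frac{u_iu_i^\top}{\mu_i}\preceq\frac G3 .$$
Moreover,
$$\operatorname{tr}(G^{-1}E)=\tfrac{2\tau}3\langle\bar d,\kappa\rangle>\tfrac{4k\tau}3.$$
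By concavity of $\ln\det$,
$$\ln\det G(\mu')-\ln\det G\le k\tau-\operatorname{tr}(G^{-1}E)<-k\tau/3 .$$

Every iterate has $\mu\le|X|\nu$, so $G(\mu)\succeq G(\nu)/|X|$. The total decrease of $\ln\det G$ is thus at most $k\ln|X|$, and there are at most $12|X|\ln|X|$ updates. ∎

### 8.2. Proof of Theorem 1

Let $v\in U$, and write $v_i=u_i^\top\theta$. The definition of $G$ gives
$$\sum_i v_i\Gamma(i,j)=\frac{\theta^\top GG^{-1}u_j}{\mu_j}=\frac{v_j}{\mu_j},\qquad \sum_j\mu_j\Gamma(i,j)^2=\frac{u_i^\top G^{-1}GG^{-1}u_i}{\mu_i^2}=\kappa_i .$$
Put $\bar r_i=\sum_j\mu_j\Gamma(i,j)r_j$. By the first identity, $\langle v,\bar r\rangle=\langle v,r\rangle$ for all $v\in U$.

Suppose the episodes were generated by $\hat P$. Then $J\sim\mu$, so $\Gamma(i,J)R$ has mean $\bar r_i$ and second moment at most $\kappa_i$. By Chebyshev's inequality, a group average misses $\bar r_i$ by more than $b_i$ with probability at most $1/10$. Under $P$, this probability grows by at most $n_0\eta\le1/10$.

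The groups are independent. By Hoeffding's inequality, the median misses with probability at most $e^{-g/8}\le\delta/(SA)$. So with probability at least $1-\delta$ we have $|\hat r-\bar r|\le b$, which gives the first claim of (a).

Lemma 1 gives
$$\langle d,b^2\rangle\le40k/n_0\le\alpha^2\qquad(d\in\mathcal D).$$
The second claim of (a) follows by Cauchy–Schwarz.

For (b), part (a) and $0\le r\le1$ imply $\mathrm{LCB}(d,v)\le\langle d,r\rangle$ for every feasible $(d,v)$. Let $v,d',\lambda$ witness that $x$ is captured. Then $(x,v)$ is feasible, and
$$\langle|v|,b\rangle\le\langle x,b\rangle+\langle|x-v|,b\rangle\le\alpha+\sqrt{\|x-v\|_1\,\lambda\langle d',b^2\rangle}\le2\alpha .$$
Therefore
$$\langle\hat d,r\rangle\ge\mathrm{LCB}(x,v)\ge\langle x,r\rangle-2\langle|v|,b\rangle-2\|x-v\|_1\ge\langle x,r\rangle-6\alpha.\qquad∎$$

### 8.3. Proof of Proposition 1

Take $H=1$ and $K$ actions, each of which is an option. In each task, a uniformly random action has Bernoulli mean $1/2+2\epsilon$, and the others have mean $1/2$. An $\epsilon$-optimal policy must give the special action probability at least $1/2$. Earlier tasks are independent of the current one.

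Fix one of the first $n$ episodes of a task. Let $\mathbb P_a$ be the law of the preceding interaction when $a$ is special. Let $\mathbb P_0$ be the law when all means in the current task are $1/2$. Let $E_a$ be the event that the selected policy gives $a$ probability at least $1/2$.

At most two of these events occur together, so $\frac1K\sum_a\mathbb P_0(E_a)\le1/4$. Also $\mathrm{kl}(\frac12,\frac12+2\epsilon)\le16\epsilon^2$. The chain rule and the inequalities of Pinsker and Jensen give
$$\frac1K\sum_a\mathrm{TV}(\mathbb P_0,\mathbb P_a)\le\sqrt{8n\epsilon^2/K}\le\frac14 .$$
Each of these $Tn$ episodes therefore counts toward the sample complexity with probability at least $1/2$. A variable in $[0,Tn]$ with mean at least $Tn/2$ is at least $Tn/4$ with probability at least $1/3$. ∎

## 9. Further Details for Section 4

We use the following form of the Chernoff bound. If each trial succeeds with conditional probability at least $p$, then
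$$\left\lceil\frac{2n+8\ln(1/\delta)}p\right\rceil\text{ trials contain at least }n\text{ successes with probability at least }1-\delta.\tag{1}$$

### 9.1. Proof of Lemma 3

Call a pair *known* once it has $n'=\lceil8H^2(S+\ln(2SA/\delta))/\eta^2\rceil$ observed transitions. Pairs in the last layer are known from the start. At known pairs, let $\hat P$ be the empirical law of the first $n'$ transitions. Elsewhere it is arbitrary.

Apply Hoeffding's inequality, with a union bound over pairs and sets of next states. With probability at least $1-\delta/2$, all these estimates are within $\eta/(4H)$ in total variation. For any policy, the runs in $P$ and $\hat P$ can then be coupled to agree through the first visit to an unknown pair, or to the end, except with probability $\eta/4$.

As long as some policy reaches an unknown pair in $\hat P$ with probability above $\eta/2$, find one by dynamic programming and run it. It reaches an unknown pair in $P$ with probability at least $\eta/4$. After $SAn'$ such visits, every pair is known. So by (1), the loop ends within polynomially many episodes with probability at least $1-\delta/2$.

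When the loop ends, the coupling fails with probability at most $\eta/4+\eta/2$ for every policy. ∎

### 9.2. Proof of Lemma 4

Run SPAN-LEARN with $U=\mathbb R^X$ and accuracy $\xi$, and extend $\hat r$ by zero outside $X$. Theorem 1(a), applied to the coordinate vectors, gives $\langle d,|\hat r-r_t|\rangle\le\xi$ for all $d\in\mathcal D$.

Let $\hat Q,\hat V$ be the optimal values of $(\hat P,\hat r)$. Let $\tilde\pi_t(s)$ be the lowest-numbered action with $\hat Q(s,a)\ge\hat V(s)-\Delta/2$.

Put $p=\zeta/S$. Consider a state $s$ that $\pi_t$ visits with probability at least $p$ under $P$, and hence at least $p/2$ under $\hat P$. For any Markov policy $\sigma$ started at $s$, consider following $\pi_t$ and switching to $\sigma$ if $s$ is reached. This composite policy gives two bounds.

- In $\hat P$, replacing $\hat r$ by $r_t$ changes the value of $\sigma$ from $s$ by at most $2\xi/p$.
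- Replacing $\hat P$ by $P$ changes the probability of reaching $s$ by at most $\eta$. It also changes the product of that probability and the value from $s$ by at most $\eta$. So the value changes by at most $2\eta/p$.

Since $\eta\le\xi$, maximizing over $\sigma$ with a given first action yields
$$|\hat Q(s,a)-Q_t^*(s,a)|\le4\xi/p=\Delta/5\quad\text{for all }a.$$
Optimal actions thus have estimated gap at most $2\Delta/5$, and the others at least $3\Delta/5$. Hence $\tilde\pi_t(s)=\pi_t(s)$.

The policy $\pi_t$ visits any of the remaining states with total probability at most $Sp=\zeta$. ∎

### 9.3. Proof of Lemma 5

Suppose that $m$ vectors are stored, and call them $x^1,\dots,x^m$ in order. Let $y^1,\dots,y^m$ be the nearby probability vectors in the subspace. Their $2^m$ subset sums lie in its $\ell_1$ ball of radius $m$.

By comparing volumes within the subspace, this ball contains at most
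$$(1+4m/\rho)^K\le(1+4m^2/\alpha)^K<2^m$$
points with pairwise distances above $\rho/2$. So there is a nonzero $\beta\in\{-1,0,1\}^m$ with $\|\sum_l\beta_ly^l\|_1\le\rho/2$. It follows that $\|\sum_l\beta_lx^l\|_1\le\rho$.

Take the largest $l$ with $\beta_l\ne0$. Then $x^l$ was covered when it arrived, which is a contradiction.

Now let $x_t$ be covered by $v=\sum_l\beta_lx^l$ with $|\beta_l|\le1$. We have $|x_t-v|\le x_t+\sum_lx^l$. The right side is a sum of at most $m$ points of the convex set $\mathcal D$. So Definition 3 holds with $\lambda=m$. ∎

### 9.4. Proof of Theorem 2

Let $n_1$ be the number of episodes that SOLVE uses. By (1), Step 2 lasts at most $L=\lceil(2n_1+8\ln(1/\delta'))/\alpha\rceil$ episodes with probability at least $1-\delta'$.

We work on the event that this holds in every task, that the model is learned successfully, and that all calls to SPAN-LEARN and SOLVE succeed. It has probability at least $1-(3T+1)\delta'$. The condition on $\eta$ in Theorem 1 holds because $\dim U\le SA$ and $\xi\le\alpha$.

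Let $\sigma_t$ be the controller that reproduces $\pi_t$. Passing from $\hat P$ to $P$, then from $\tilde\pi_t$ to $\pi_t$, and then to $\sigma_t$, we get
$$\|x_t-d^{\sigma_t}\|_1\le2\Big(\eta+\zeta+\frac\rho{12m}\Big)\le\frac\rho{2m}.$$
By Lemmas 2 and 5, fewer than $m$ tasks are uncovered, and $\dim U<m$ throughout.

In a covered task, $U$ captures $x_t$. Theorem 1(b) holds for all captured points at once, so
$$V_t^{\hat\pi}\ge\langle x_t,r_t\rangle-6\alpha-\eta\ge V_t^*-6\alpha-\zeta-2\eta\ge V_t^*-7\alpha.\tag{2}$$
The mixture in Step 2 loses at most another $\alpha$, so it is $\epsilon$-optimal. The policy in Step 3 is $\zeta$-optimal in every task.

Only three kinds of episode can therefore count:

- those spent learning the model;
- Step 2 of uncovered tasks, at most $mL$ in total;
- Step 1, which takes $O(m\alpha^{-2}\ln(SA/\delta'))$ episodes per task.

Choose $B$ to dominate the sum of the first two contributions, and also the time needed to learn the model and complete Steps 1 and 2 once. All computation consists of linear algebra, dynamic programming and linear programs of polynomial size. ∎

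### 9.5. Proof of Corollary 1

Condition on an accurate model. For the analysis, imagine running SOLVE on the fresh task too. Since SOLVE ignores the memory, the vectors $x_t$ are i.i.d.

The covered set only grows, so the probability $q_t$ that $x_t$ is uncovered is nonincreasing in $t$. By Lemma 5, fewer than $m$ vectors are stored unless one of the first $T_1$ calls to SOLVE fails. Hence
$$q_{T_1+1}\le\frac1{T_1}\sum_{t\le T_1}q_t\le\frac m{T_1}+T_1\delta'.$$
If the fresh task is covered and its two subroutines succeed, (2) applies. Including the model, the total failure probability is at most $m/T_1+(T_1+3)\delta'\le m/T_1+\delta$. ∎

## 10. Further Details for Section 5

### 10.1. Proof of Theorem 3

Call the pair $(\pi,W)$ created by an update a *batch*. We define its *defect* for an option $o\in\mathcal O$. If $z_o\notin W$, the defect is $1$. Otherwise it is the probability that a run of $o$ takes an action different from that of $\pi$, or stops in $\mathcal T_o\setminus W$.

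Let $f_o$ be the least defect among the batches so far, initially $1$. We show that updates tend to halve these numbers.

Consider an update for a policy $\pi$, and condition on the past. Let $\sigma$ be a controller for $\mathcal O$ that reproduces $\pi$ with error $\epsilon/20$. Define:

- $c_o$, the probability that $\sigma$ starts $o$ before any disagreement with $\pi$;
- $e_o$, the probability that a run of $o$ disagrees with $\pi$.

Decomposing according to the first disagreement gives
$$\sum_oc_oe_o\le\epsilon/20.\tag{3}$$

**Step 1: an update occurs only if the defects are large.** Build a controller for $\hat{\mathcal O}$ that imitates $\sigma$. When $\sigma$ selects $o$, it takes a batch of least defect for $o$. It runs that batch's options one after another, until one stops in $\mathcal T_o$ or the episode ends. If it cannot do this, it continues arbitrarily.

Couple the two controllers. Suppose a run of $o$ avoids the event defining its defect. Then the imitation takes the same actions, and regains control exactly where $o$ stops.

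So the imitation can disagree with $\pi$ in only two ways. Either $\sigma$ disagrees with $\pi$, or an option started before any disagreement meets its defect event. Since an update is taking place,
$$\epsilon<\epsilon/20+\sum_oc_of_o.\tag{4}$$
This also holds when $\hat{\mathcal O}$ is empty, because the sum is then at least $1$.

Call $o$ *active* if $f_o\ge8e_o$ and $c_of_o\ge\epsilon N_o/(4C)$. By (3), inactive options contribute at most $8\epsilon/20+\epsilon/4$ to the sum in (4). Hence
$$\sum_{o\text{ active}}c_of_o\ge\epsilon/4.\tag{5}$$

**Step 2: an active defect may be halved.** Fix an active $o$. Let $p_o(z)$ be the probability that a run of $o$ agrees with $\pi$ and stops at $z\in\mathcal T_o$.

By coupling with $\sigma$, a trajectory of $\pi$ visits $z_o$ with probability at least $c_o$. It visits $z$ with probability at least $c_op_o(z)$. Given $\ell$, the expected defect of the new batch is therefore at most
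$$e_o+(1-c_o)^\ell+\sum_{z\in\mathcal T_o}p_o(z)\big(1-c_op_o(z)\big)^\ell\le e_o+\frac{N_o}{\ell c_o},$$
where we used $(1-y)^\ell\le1/(\ell y)$ for $y\in(0,1]$.

Put
$$\ell_o=\left\lceil\frac{8N_o}{c_of_o}\right\rceil\le\frac{9N_o}{c_of_o}\le\frac{36C}\epsilon .$$
If $\ell\ge\ell_o$, the expected defect is at most $f_o/4$. By Markov's inequality, $f_o$ is then at least halved with probability at least $1/2$.

Call an update *late* if $j>\lceil36C/\epsilon\rceil$. In a late update, $\Pr[\ell\ge\ell_o]=1/\ell_o$. So $f_o$ is at least halved with probability at least $c_of_o/(18N_o)$.

**Step 3: counting updates.** In a late update, let $Y$ be the sum of $N_o$ over the active options whose $f_o$ is at least halved. Then $0\le Y\le C$. By Step 2 and (5), its conditional mean is at least $\epsilon/72$.

An active option has $f_o\ge\epsilon/(4C)$, and $f_o$ never increases. Each option therefore contributes at most $\Lambda=1+\log_2(4C/\epsilon)$ times. So the sum of all the $Y$'s is at most $C\Lambda$.

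Since $e^{-y}\le1-y/2$ on $[0,1]$, the process
$$\exp\Big(\sum\big(\tfrac{\epsilon}{144C}-\tfrac YC\big)\Big),$$
with the sum taken over the late updates so far, is a supermartingale. By Markov's inequality, the probability of at least $i$ late updates is at most $\exp(\Lambda-i\epsilon/(144C))$. With probability at least $1-\delta/2$, the number of updates is thus at most
$$F=\left\lceil\frac{36C}\epsilon\right\rceil+\left\lceil\frac{144C}\epsilon\Big(\Lambda+\ln\frac2\delta\Big)\right\rceil .$$

**Step 4: counting options.** The draws $\ell^{(1)},\dots,\ell^{(F)}$ can be made independently in advance. Each is at most $F$ and has mean at most $1+\ln F$. Since $e^y\le1+2y$ on $[0,1]$,
$$\mathbb E\exp\Big(\sum_{j\le F}\ell^{(j)}/F\Big)\le e^{2(1+\ln F)} .$$
With probability at least $1-\delta/2$, these updates simulate at most $F(2+2\ln F+\ln(2/\delta))$ trajectories. Each trajectory adds at most $H$ options, which gives the size bound.

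Options are never removed, so earlier policies remain reproduced. ∎

### 10.2. Proof of Theorem 4

We may assume $C(\mathcal O)\le S^2A$, because the primitive actions satisfy this bound and have error zero.

Condition on an accurate model. Whenever SOLVE succeeds, $\mathcal O$ reproduces $\tilde\pi_t$ in $\hat P$ with error at most
$$\epsilon/400+\zeta+\eta\le\alpha/20 .$$
Apply Theorem 3 in $\hat P$, with parameters $\alpha$ and $\delta'$. We stop the stream before the first input, if any, that violates this bound. Combining this with the event of Section 9.4 gives total failure probability at most $(3T+2)\delta'\le\delta$.

On the resulting event, $\dim U=\tilde O(C(\mathcal O)H/\epsilon)$. Only $\tilde O(C(\mathcal O)/\epsilon)$ tasks cause updates.

If task $t$ causes none, some controller for the current $\hat{\mathcal O}$ reproduces $\tilde\pi_t$ in $\hat P$ with error $\alpha$. By Lemma 2, its occupancy measure $x$ lies in $U\cap\mathcal D$. Also $\langle x,r_t\rangle\ge\langle x_t,r_t\rangle-\alpha$. So (2) holds with $8\alpha$ in place of $7\alpha$, and the mixture in Step 2 is $\epsilon$-optimal.

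Counting episodes as in Section 9.4 proves the claim. ∎

### 10.3. Proof of Theorem 5

Call a hidden option $o$ *secured* if $z_o\in Z$ and some policy in $\Pi$ equals $\pi_o$ on $D_o$. Once an option is secured, it stays secured.

Let $\sigma$ be the controller that serves the current input. It never disagrees with $\pi_t$, so the two have the same trajectory law under $P_t$.

The algorithm's options can imitate $\sigma$ as long as $\sigma$ uses only secured options. To imitate $o$, follow its matching policy in $\Pi$, and select that policy again at each intermediate state of $Z$. When $o$ stops, the next secured option starts at a state of $Z$, so the imitation can switch there.

Hence, whenever an update occurs, $\sigma$ uses an unsecured option with probability above $\epsilon$. With at least this probability, the simulated trajectory contains $z_o$ for an unsecured option $o$ that satisfies $\pi_o=\pi_t$ on $D_o$. The update then secures $o$.

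After $K$ such successes, no further update is possible. By (1), there are at most $F$ updates with probability at least $1-\delta$. Then $|Z|\le HF$ and $|\Pi|\le F$.

Finally, when $Z$ and $\Pi$ grow, every old option can be executed as a sequence of new ones. So earlier inputs remain reproduced. ∎
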